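\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The Worker-Task Specialization Model for Crowdsourcing: Elementary Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $d$-type specialization model, the reliability of an answer depends on the hidden types of the worker and of the task. The main theorem of Kim, Lee and Chung bounds the number of queries per task needed to recover binary labels when neither type is known. We give a short proof based on scalar tail bounds. It uses no matrix concentration and no subgradients, and it never needs the task type to be estimated correctly. The bound is the minimum of two terms. We prove the first term for the original algorithm. For that algorithm the second term is false in general, as we show by an example in which the error rate tends to $1/2$. After a one-line change to the final vote, we prove the whole bound with its original constants. Short proofs of the three companion theorems are included.
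\end{abstract}

\section{Introduction}

A crowdsourcing platform labels data by collecting several noisy answers to each task. When the tasks are heterogeneous, a worker may be an expert on some of them and merely guess on others. The $d$-type specialization model describes this situation. Every task and every worker has one of $d$ hidden types, and the two types determine the probability of a correct answer.

Kim, Lee and Chung \cite{KLC} studied the number of queries required in this model. Their algorithm for unknown types clusters the workers by a semi-definite program (SDP) and sends each task to $l$ workers from each cluster. It then takes a weighted vote that favors the cluster with the largest margin, which we call the \emph{leading cluster}. We regard the guarantee for this algorithm, \cite[Theorem IV.2]{KLC}, as their main theorem. It asserts that $\min\{B_1,B_2\}$ queries per task suffice, with $B_1$ and $B_2$ as in \eqref{eq:B} below.

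Our proof rests on three observations.
\begin{enumerate}
\item With high probability, every off-diagonal coefficient of the SDP has the correct sign. The true cluster matrix then maximizes the objective entry by entry.
\item If the weighted vote is wrong, then one of $d$ \emph{fixed} linear forms in the answers is nonpositive. Hence the leading cluster need not be identified.
\item A margin above the noise level almost never has the wrong sign. Following such a margin when there is one, and the plain majority otherwise, achieves $B_1$ and $B_2$ at once.
\end{enumerate}

The theorem cannot be proved exactly as printed, because the term $B_2$ fails for the weighted vote of \cite{KLC} (Proposition~\ref{prop:counter}). Theorem~\ref{thm:main} gives the following in its place. For the original algorithm, it proves $B_1$ always, and $\min\{B_1,B_2\}$ in a range that includes the $(p,q)$ model for which \cite{KLC} claims optimality. For the vote in observation 3, it proves $\min\{B_1,B_2\}$ for every reliability matrix allowed in the original theorem.

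\subsection{Related works}

\subsubsection{Prior works on the specialization model}
Shah and Lee Yu \cite{SL} introduced the model, in the case where mismatched workers guess at random. The two-stage design, the leading cluster, and the use of Hoeffding's inequality on every pair of workers are due to them. The same pairwise estimate appears in \cite{KC,KLC} for a sequential clustering rule. Our contribution to the first stage is to notice that it also solves the SDP. Kim and Chung \cite{KC} added the SDP and weighted voting, and \cite{KLC} treated general reliability matrices. Mandal et al.\ \cite{MKKS} study a related model with two task types. We know of no other proof of the main theorem of \cite{KLC}.

\subsubsection{Other relevant problems}
The optimal vote with known reliabilities is analyzed in \cite{BK,GLZ,KA}. Our proof of the information-theoretic bounds is the argument of Kontorovich and Avital \cite[Theorem 4]{KA} averaged over the types, and we claim no novelty for it. Using a maximum for sparse signals and a sum for dense ones is standard in hypothesis testing \cite{ACP}. Our threshold vote is an analogue of the screening device of Fan, Liao and Yao \cite{FLY}.

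\subsection{Organization of the paper}
Section~\ref{sec:model} sets up the model. Sections~\ref{sec:limits} and~\ref{sec:algs} state the results, Section~\ref{sec:compare} compares the proofs, and Section~\ref{sec:concl} concludes. Sections~\ref{sec:pflem} and~\ref{sec:pfmain} contain the entire proof of the main theorem. The remaining proofs are in Section~\ref{sec:pfside} and the appendices.

\subsection{Notations}
We write $[d]=\{1,\dots,d\}$, assume $d\ge2$, and use natural logarithms. A \emph{sign} is a $\{\pm1\}$-valued random variable, and $\sign(0)$ is decided by a fair coin. We use Hoeffding's bounds \cite{H}. A sign $\xi$ of mean $b$ satisfies $\E e^{-s\xi}\le e^{s^2/2-sb}$, and independent signs $\xi_j$ satisfy
\begin{equation}\label{eq:H}
\Prob\Big\{\sum_j u_j(\xi_j-\E\xi_j)\le -x\Big\}\le\exp\Big(-\frac{x^2}{2\sum_j u_j^2}\Big),\qquad x\ge0 .
\end{equation}
The same holds for independent variables with values in $[-1,1]$. We also use Chernoff's bound $\Prob\{V<\E V/2\}\le e^{-\E V/8}$ for a binomial variable $V$.

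\section{Model and problem formulation}\label{sec:model}

\subsection{Observation model}

\begin{defi}[The $d$-type specialization model \cite{KLC}]
There are $m$ tasks with unknown labels $a_i\in\{\pm1\}$, and $n$ workers. The task types $t_i\sim\mu$ and the worker types $w_j\sim\nu$ are independent elements of $[d]$. Given the types, the answers $M_{ij}$ are independent signs with
\[
\Prob\{M_{ij}=a_i\}=\mathcal Q(t_i,w_j)\in[1/2,1].
\]
Only the answers in a queried set $\mathcal A\subseteq[m]\times[n]$ are observed.
\end{defi}

Put $b_{tw}=2\mathcal Q(t,w)-1\in[0,1]$. Given the types, $a_iM_{ij}$ has mean $b_{t_iw_j}$.

\begin{assumption}[Strong assortativity]\label{as:strong}
Let $\Phi(u,v)=\sum_t\mu(t)b_{tu}b_{tv}$, $p_m=\min_u\Phi(u,u)$ and $p_u=\max_{v\ne v'}\Phi(v,v')$. Then $g:=p_m-p_u>0$.
\end{assumption}

\subsection{Performance metric}
The \emph{loss} of an estimator is the fraction of wrong labels, and its \emph{risk} is the expected loss. We fix a target risk $\alpha\in(0,1/2]$ and write $N=|\mathcal A|/m$ for the number of queries per task.

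\section{Information-theoretic limits on the sample complexity}\label{sec:limits}

In this section $\mathcal A$ is fixed, $N_i$ is the number of answers to task $i$, and $\mathcal R^*$ is the minimax risk over label vectors. Define
\[
h(t)=2\sum_w\nu(w)\sqrt{\mathcal Q(t,w)(1-\mathcal Q(t,w))},\qquad
\Gamma=\max_{t,w}\log\frac{\mathcal Q(t,w)}{1-\mathcal Q(t,w)},
\]
and let $\gamma_1=-\log\max_t h(t)$ and $\gamma_2=-\log\sum_t\mu(t)h(t)$.

\begin{thm}[Achievability and impossibility]\label{thm:limits}
The maximum likelihood estimator that knows all the probabilities $\mathcal Q(t_i,w_j)$ has risk at most $\exp(-\gamma_1\min_iN_i)$. If $\Gamma<\infty$, then
\[
\mathcal R^*\ge\tfrac12\exp\big(-\gamma_2N-\tfrac12\Gamma\sqrt N\big).
\]
\end{thm}

Thus $\min_iN_i\ge\gamma_1^{-1}\log(1/\alpha)$ suffices for risk $\alpha$, while $\gamma_2N+\Gamma\sqrt N<\log(1/(4\alpha))$ forces $\mathcal R^*>\alpha$. These are Theorems III.1 and III.2 of \cite{KLC}. The proof is in Appendix~\ref{app:limits}.

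\section{Algorithms and performance analysis}\label{sec:algs}

\subsection{The SDP-based worker clustering stage}

All the voting rules below share the following first stage.

\begin{alg}[Clustering and querying \cite{KLC}]\label{alg:one}
The parameters are positive integers $r,l$ and a real number $\eta$.
\begin{enumerate}
\item Send a random set $\mathcal S$ of $r$ tasks to all workers. Put $A_{jk}=\sum_{i\in\mathcal S}M_{ij}M_{ik}$ for $j\ne k$, and $A_{jj}=0$.
\item Maximize $\sum_{j,k}(A_{jk}-\eta)Y_{jk}$ over the positive semi-definite matrices $Y\in[0,1]^{n\times n}$ of trace $n$.
\item Split the rows of the maximizer into $d$ clusters by a constant-factor approximation algorithm for $k$-medoids, as in \cite{FC}.
\item For each task $i$, choose $l$ workers uniformly from each cluster $w$, query them if $i\notin\mathcal S$, and let $X_{iw}$ be the sum of their answers. If some cluster has fewer than $l$ members, stop and guess the labels by fair coins.
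\end{enumerate}
\end{alg}

A completed run uses $N=(nr+ld(m-r))/m$ queries per task.

\begin{lemma}[Exact recovery]\label{lem:sdp}
Under Assumption~\ref{as:strong}, suppose that $rp_u+rg/4\le\eta\le rp_m-rg/4$. Given any worker types in which all $d$ types occur, Step 3 returns the true partition with probability at least $1-\binom n2e^{-rg^2/32}$.
\end{lemma}

From now on, the \emph{standing conditions} are Assumption~\ref{as:strong}, the above range of $\eta$, and
\begin{equation}\label{eq:standing}
n\min_w\nu(w)\ge\max\Big\{2l,\ 8\log\frac{8d}\alpha\Big\},\qquad
r\ge\frac{32}{g^2}\log\frac{4n^2}\alpha,\qquad nr\le m .
\end{equation}

\begin{remark}[Relation to the original hypotheses]\label{rmk:hyp}
The range of $\eta$ is that of \cite{KLC}. The proofs there also impose the first condition of \eqref{eq:standing}, together with $n\ge(64/\alpha)^{1/11}$. The latter gives $4n^2/\alpha\le n^{13}$, so $r=\lceil416g^{-2}\log n\rceil$ meets the second condition. The theorems there assume that $d$ is large and that $m=\Omega(n^3(\log n)^2/(gs_{\min})^2)$, where $s_{\min}\le n/d$ is the smallest cluster size. For our $r$ this gives $nr/m=O(d^{-2})$, and the third condition follows.
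\end{remark}

The \emph{ideal run} performs Step 4 and the subsequent vote with the true clusters. In that run, given the types, the variables $a_iX_{iw}$ are independent, and each is a sum of $l$ independent signs of mean $b_{t_iw}$.

\begin{lemma}[Reduction to the true clusters]\label{lem:ideal}
Under the standing conditions, the actual and ideal runs can be coupled so that, with probability at least $1-\alpha/4$, every true cluster has at least $l$ members and the two runs give the same output.
\end{lemma}

\subsection{Inference with side information on the task types}

Suppose that estimates $\hat t_i$ of the task types are given. Conditionally on the task types, they are independent of everything else. Let $\mathcal T_u=\{i:t_i=u\}$ and $\hat{\mathcal T}_u=\{i:\hat t_i=u\}$.

\begin{assumption}[Spammers and reliable workers]\label{as:spam}
For a constant $\epsilon\in(0,1/2)$, every $b_{tw}$ lies in $\{0\}\cup[2\epsilon,1]$. Every row of $(b_{tw})$ has at least $\delta d\ge1$ nonzero entries.
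\end{assumption}

Let $U_k$ be a sum of $k$ independent signs of mean $b$, and put $f(b)=\E|U_l|/l$. The following is the rule of \cite[Section IV-B]{KLC} with an explicit threshold.

\smallskip\noindent\textbf{Rule S.} Keep cluster $w$ for class $u$ if the average of $|X_{iw}|/l$ over $i\in\hat{\mathcal T}_u$ is at least $f(0)+\epsilon^2$. Label task $i$ by the majority of its answers from the clusters kept for class $\hat t_i$.
\smallskip

Put $H=2\epsilon^{-4}\log(16d/\alpha)$. Let $\mathcal G$ be the event that $\hat t_i\ne t_i$ for at most $\alpha m/2$ tasks and that, for every $u$,
\[
|\hat{\mathcal T}_u\setminus\mathcal T_u|\le\tfrac12\epsilon^2|\hat{\mathcal T}_u|
\qquad\text{and}\qquad|\mathcal T_u|\ge9H .
\]

\begin{thm}[Known approximate task types]\label{thm:side}
Suppose that the standing conditions and Assumption~\ref{as:spam} hold, and let $B_0=\log(8/\alpha)/(\epsilon^2\delta)$. If $l\ge2$ and $ld\ge B_0/2$, then Rule S satisfies $\E[\textnormal{loss}\cdot\mathbf 1_{\mathcal G}]\le\alpha$. The condition $ld\ge B_0/2$ holds whenever $N\ge B_0$.
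\end{thm}

This recovers \cite[Theorem IV.1]{KLC}, whose hypotheses make $\mathcal G$ hold for large $d$. Indeed, they require the same bound $\alpha m/2$, that $|\hat{\mathcal T}_u\setminus\mathcal T_u|=o(|\hat{\mathcal T}_u|)$, and that the classes be balanced, so that $|\mathcal T_u|=\Omega(m/d)=\Omega(nd)\gg H$. The proof in \cite{KLC} takes $l\to\infty$, whereas we need only $l\ge2$. For $l=1$ the statistic $|X_{iw}|$ is constant and carries no information.

\subsection{Inference without side information}

\begin{assumption}[Weak assortativity]\label{as:weak}
For every $t$, we have $\Delta(t):=\mathcal Q(t,t)-\max_{w\ne t}\mathcal Q(t,w)>0$.
\end{assumption}

Put $c=1/\sqrt{d-1}$ and
\[
\theta(t)=\frac12\Big[c\sum_wb_{tw}+(1-c)\min_wb_{tw}\Big]^2,\qquad
\kappa=\min_t\{\Delta(t)^2+\theta(t)\},\qquad\vartheta=\min_t\theta(t).
\]
The bound of \cite[Theorem IV.2]{KLC} is
\begin{equation}\label{eq:B}
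B=\min\{B_1,B_2\},\qquad B_1=\frac{4d}\kappa\log\frac{6d+3}\alpha,\qquad B_2=\frac{4d}\vartheta\log\frac3\alpha .
\end{equation}
The leading cluster $k(i)$ of task $i$ maximizes $|X_{iw}|$ over $w$. Ties go to the cluster containing the smallest worker index. Rule W below is the rule of \cite{KLC}, and Rule T is our replacement.

\smallskip\noindent\textbf{Rule W (weighted vote).} Output $\sign\big(X_{ik(i)}+c\sum_{w\ne k(i)}X_{iw}\big)$.

\smallskip\noindent\textbf{Rule T (threshold vote).} Output $\sign(X_{ik(i)})$ if $|X_{ik(i)}|\ge\tau:=\sqrt{2l\log(3d/\alpha)}$, and $\sign(\sum_wX_{iw})$ otherwise.
\smallskip

Neither rule uses $\mathcal Q$.

\begin{thm}[Main theorem]\label{thm:main}
Suppose that the standing conditions and Assumption~\ref{as:weak} hold.
\begin{enumerate}
\item[(a)] Rule W has risk at most $\alpha$ if $N\ge B_1$, or even if $ld\ge\frac34B_1$. If $\alpha\le3/d^2$ or $\vartheta\ge6\log d$, the same holds with $B$ in place of $B_1$.
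\item[(b)] Rule T has risk at most $\alpha$ if $N\ge B$.
\item[(c)] For a suitable integer $l\le\lceil B/d\rceil$, risk at most $\alpha$ is attained with $N\le B$. This is done by Rule T if $\vartheta<1$, and by a majority vote on a random subset of the $ld$ chosen workers if $\vartheta\ge1$.
\end{enumerate}
\end{thm}

\begin{remark}[The two readings of the bound]
The theorem in \cite{KLC} is written as the sufficient condition $N\ge B$, while its proof chooses a real number $l$ for which $N\le B$. Parts (b) and (c) cover the two readings. Part (c) needs subsampling because $B$ can be smaller than $d$, the least possible cost of Step 4.
\end{remark}

\begin{remark}[The special $(p,q)$ model]
Let $\mathcal Q$ equal $p$ on the diagonal and $q$ off it, for constants $1/2\le q<p$. If $q>1/2$, then $\vartheta=\Omega(d)$. If $q=1/2$, then $\vartheta/\kappa=O(1/d)$, so $B=B_1$ for large $d$. In both cases, part (a) gives the full bound $B$ for the original algorithm when $d$ is large.
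\end{remark}

In general, however, $B_1$ cannot be replaced by $B$ in part (a).

\begin{prop}[Failure of the second term for Rule W]\label{prop:counter}
Fix $\alpha<1/2$, let $\mu$ and $\nu$ be uniform, and let $b_{tw}=d^{-1}+d^{-3}\mathbf 1\{t=w\}$. Then Assumptions~\ref{as:strong} and~\ref{as:weak} hold, and $B=O(d^2)$. For any parameters with $nr\le m$ and $l=O(d)$, the risk of Rule W tends to $1/2$ as $d\to\infty$.
\end{prop}

Here $n$, $r$ and $m$ may be as large as desired. The proposition covers $l=\lceil B/d\rceil$ and every smaller $l$, so it refutes both readings of the printed statement. The proof is in Appendix~\ref{app:counter}.

\section{Comparison with the existing proof}\label{sec:compare}

\subsection{The clustering stage}
The proof in \cite{KLC} splits the SDP objective into three terms by a tangent-space projection. It controls them with the subdifferential of the nuclear norm, a scalar Bernstein bound and the matrix Bernstein inequality. It requires $r$ of order $n^2(\log n)^2/(gs_{\min})^2$. Lemma~\ref{lem:sdp} uses only \eqref{eq:H}. It reaches the same failure probability with $r$ of order $g^{-2}\log n$, which saves a factor of order at least $d^2\log n$.

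\subsection{The voting stage}
The proof in \cite{KLC} first bounds the probability that $k(i)\ne t_i$. It then applies Hoeffding's inequality conditionally on this event and on its complement. That step is invalid: $k(i)$ depends on the same answers, so the conditioning changes their means and destroys their independence. In Proposition~\ref{prop:counter}, the leading cluster owes its margin to noise, and this margin outweighs the rest of the vote. We instead enclose the error event in tail events of fixed linear forms, so no conditioning on $k(i)$ is needed.

\section{Conclusion}\label{sec:concl}

The sample complexity bound of \cite{KLC} follows from scalar tail bounds. The SDP is solved entry by entry, and the vote is handled by a union bound. The original weighted vote achieves the first term of the bound but not always the second. A threshold on the leading margin achieves both.

\section{Proofs of theoretical results}

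\subsection{Proofs of Lemmas \ref{lem:sdp} and \ref{lem:ideal}}\label{sec:pflem}

\begin{proof}[Proof of Lemma \ref{lem:sdp}]
Condition on $\mathcal S$ and the worker types. Since the task types are independent, for $j\ne k$ the entry $A_{jk}$ is a sum of $r$ independent signs of mean $\Phi(w_j,w_k)$. So the mean of $A_{jk}-\eta$ is at least $rg/4$ if $w_j=w_k$, and at most $-rg/4$ otherwise. By \eqref{eq:H}, outside an event of probability $\binom n2e^{-rg^2/32}$, all pairs $j\ne k$ satisfy
\[
A_{jk}-\eta>0\ \text{ if } w_j=w_k,\qquad A_{jk}-\eta<0\ \text{ if } w_j\ne w_k .
\]
Every feasible $Y$ has unit diagonal and entries in $[0,1]$. The matrix $Y^*_{jk}=\mathbf 1\{w_j=w_k\}$ is feasible, and it uniquely maximizes each off-diagonal term of the objective. Hence it is the unique maximizer. It has exactly $d$ distinct rows, so the optimal $k$-medoids cost is zero. A constant-factor approximation then also has cost zero, and it returns the true partition.
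\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ideal}]
Generate all the $M_{ij}$ in advance, along with an independent uniform ordering of the workers for each task. In both runs, choose the first $l$ members of each cluster in that ordering, and use the same coins for any further random choice. The runs then agree whenever the partition is correct. By Chernoff's bound and \eqref{eq:standing}, the probability that some true cluster has fewer than $l$ members is at most $\sum_we^{-n\nu(w)/8}\le\alpha/8$. Otherwise Lemma~\ref{lem:sdp} applies, and its failure probability is at most $\alpha/8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

By Lemma~\ref{lem:ideal}, it suffices to show that the ideal run mislabels each task with probability at most $2\alpha/3$, given types for which all clusters have at least $l$ members. Fix a task of type $t$. By symmetry let its label be $+1$. Drop the index $i$, and write $\Delta=\Delta(t)$, $\theta=\theta(t)$ and $\bar b=\frac1d\sum_wb_{tw}$. Since $\mathcal Q\ge1/2$ and $\min_wb_{tw}\le\bar b$,
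\begin{equation}\label{eq:basic}
2\Delta\le b_{tt}\le1,\qquad\theta\le\tfrac12\big(1+\sqrt{d-1}\big)^2\,\bar b^2\le d\bar b^2 .
\end{equation}
These hold for every $t$, so $\vartheta\le d$ and $\kappa\le\vartheta+\frac14$.

Put $L=\log(3d/\alpha)$ and $L_0=\log(3/\alpha)\ge\log6$. Since $N\le ld+1$,
\begin{equation}\label{eq:budget}
\begin{aligned}
N\ge B_1&\ \Longrightarrow\ l\kappa\ge4L+4\log2-\kappa/d\ge4L,\\
N\ge B_2&\ \Longrightarrow\ l\vartheta\ge4L_0-\vartheta/d\ge3L_0 .
\end{aligned}
\end{equation}

\emph{Part (a).} For $v\in[d]$ let $Z_v=c\sum_wX_w+(1-c)X_v$. Rule W can err only if $Z_k\le0$, where $k$ is the leading cluster. If $Z_k\le0<Z_t$, then $X_k<X_t$. As $|X_k|\ge|X_t|$, this forces $X_t+X_k\le0$. Hence the error event lies in each of the two unions
\[
\bigcup_v\{Z_v\le0\}\qquad\text{and}\qquad\{Z_t\le0\}\cup\bigcup_{v\ne t}\{X_t+X_v\le0\}.
\]
Every variable here is a fixed linear form in independent signs, with squared weights summing to $2l$. The means are at least $l\sqrt{2\theta}$ in the first union, and at least $lb_{tt}\ge2l\Delta$ in the second. By \eqref{eq:H},
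\begin{equation}\label{eq:W}
\Prob\{\text{error}\}\le d\exp\big(-l\max\{\theta/2,\Delta^2\}\big)\le d\exp\big(-l(\theta+\Delta^2)/3\big).
\end{equation}
If $N\ge B_1$ or $ld\ge\frac34B_1$, then $l\kappa\ge3L$, and \eqref{eq:W} is at most $de^{-L}=\alpha/3$. If $N\ge B_2$ or $ld\ge\frac34B_2$, then $l\vartheta\ge3L_0$. Either extra hypothesis in (a) also gives $l\vartheta\ge6\log d$. Averaging these two inequalities with weights $\frac23$ and $\frac13$ gives $l\vartheta\ge2L$, so the first bound in \eqref{eq:W} is at most $\alpha/3$.

\emph{Part (b).} We show that it is enough to have
\[
l\ge l_*:=\min\{2(L+L_0)/\kappa,\ 2L_0/\vartheta\},
\]
which follows from $N\ge B$ by \eqref{eq:budget}. Rule T can err only on the event
\[
\{\min_wX_w\le-\tau\}\ \cup\ \Big\{X_t<\tau\ \text{ and }\ \sum_wX_w\le0\Big\}.
\]
Each $X_w$ has nonnegative mean, so the first event has probability at most $de^{-\tau^2/(2l)}=\alpha/3$. For the second, $l\ge l_*$ implies that $l\Delta^2\ge2L$ or $l\theta\ge2L_0$. We apply \eqref{eq:H} and \eqref{eq:basic} in each case.
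\begin{itemize}
\item If $l\Delta^2\ge2L$, then $\E X_t\ge2l\Delta\ge2\tau$, so $\Prob\{X_t<\tau\}\le e^{-L}\le\alpha/3$.
\item If $l\theta\ge2L_0$, then $\Prob\{\sum_wX_w\le0\}\le e^{-ld\bar b^2/2}\le e^{-l\theta/2}\le\alpha/3$.
\end{itemize}
The error probability is therefore at most $2\alpha/3$.

\emph{Part (c).} Suppose first that $\vartheta<1$, so that $\kappa<5/4$. Comparing the two minima term by term gives
\[
B/d-l_*\ge\min\{(4\log2)/\kappa,\ 2L_0/\vartheta\}>2 .
\]
Thus $l=\lceil l_*\rceil$ gives $N\le ld+1\le B$, and the proof of (b) applies.

Suppose now that $\vartheta\ge1$. Then $\kappa\le\frac54\vartheta$, so $B\ge\frac45B_2$. Put $K=\lceil B_2/2\rceil$ and $l=\lceil K/d\rceil$. Query a uniformly random set of $K$ among the $ld$ chosen workers, and output the sign of the sum $X$ of their answers. Since $B_2\ge4L_0>7$, we have $N\le B_2/2+2\le\frac45B_2\le B$.

Maclaurin's inequality says that the average product of $K$ members of a list of nonnegative numbers is at most the $K$-th power of their mean. Apply it to the $ld$ numbers $\E e^{-sM_{ij}}$, whose mean is $\E e^{-s\xi}$ for a sign $\xi$ of mean $\bar b$. With $s=\bar b$, we obtain
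\[
\Prob\{X\le0\}\le\E e^{-sX}\le e^{K(s^2/2-s\bar b)}=e^{-K\bar b^2/2}\le e^{-K\vartheta/(2d)}\le\alpha/3 .
\]
This proves Theorem~\ref{thm:main}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:side}}\label{sec:pfside}

Differentiating $\E|U_l|$ in the mean of each summand gives $f'(b)=\frac12\E\big[|U_{l-1}+1|-|U_{l-1}-1|\big]$. For $b\ge0$ and $y\ge1$, the difference $D_y=\Prob\{U_{l-1}=y\}-\Prob\{U_{l-1}=-y\}$ is nonnegative. Therefore
\[
f'(b)=\sum_{y=1}^{l-1}D_y\ge\sum_{y=1}^{l-1}\frac y{l-1}D_y=b .
\]
It follows that $f(b)\ge f(0)+2\epsilon^2$ whenever $b\ge2\epsilon$.

Consider the ideal run. Condition on types and side information for which $\mathcal G$ holds and all clusters have at least $l$ members. Call class $u$ \emph{small} if $|\hat{\mathcal T}_u|<H$. A small class has $|\mathcal T_u\setminus\hat{\mathcal T}_u|\ge8|\hat{\mathcal T}_u|$, so the small classes contain at most $\alpha m/16$ tasks in total. We count these tasks, and those with $\hat t_i\ne t_i$, as errors.

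Now let $\hat t_i=t_i=u$, where $u$ is not small. The statistic of Rule S for $(u,w)$ is an average of at least $H$ independent variables in $[0,1]$. Its mean is within $\epsilon^2/2$ of $f(b_{uw})$, so it lies on the correct side of the threshold by at least $\epsilon^2/2$. By \eqref{eq:H}, the kept clusters are exactly those with $b_{uw}>0$, except with probability $de^{-H\epsilon^4/2}=\alpha/16$. The majority over the fixed set $\{w:b_{uw}>0\}$ errs with probability at most $e^{-2\epsilon^2\delta ld}\le\alpha/8$. A union bound and Lemma~\ref{lem:ideal} give
\[
\E[\textnormal{loss}\cdot\mathbf 1_{\mathcal G}]\le\frac\alpha4+\frac\alpha2+\frac\alpha{16}+\frac\alpha{16}+\frac\alpha8=\alpha .
\]
The last claim of the theorem follows from $N\le ld+1\le2ld$. \hfill$\square$

\appendices

\section{Proof of Theorem \ref{thm:limits}}\label{app:limits}

We follow \cite{KA}. Fix a task $i$ and condition on the types. Let $F_j=\mathcal Q(t_i,w_j)$ for the workers assigned to it, and let $P_\pm$ be the laws of their answers under the two labels. For every $x\in\{\pm1\}^{N_i}$,
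\[
\sqrt{P_+(x)P_-(x)}=2^{-N_i}\rho,\qquad\text{where }\rho=\prod_j2\sqrt{F_j(1-F_j)} .
\]
Put $\omega=\sum_x\min\{P_+(x),P_-(x)\}$. Under either label, maximum likelihood errs with probability at most $\omega\le\rho$. Under independent uniform labels, every estimator errs with probability at least $\omega/2$, even if it knows the types.

For the lower bound, let $\lambda_j=\log(F_j/(1-F_j))\in[0,\Gamma]$, and let $\sigma_j$ be independent fair signs. The identity $\min\{u,v\}=\sqrt{uv}\,e^{-|\log(u/v)|/2}$ and Jensen's inequality give
\[
\omega=\rho\,\E\exp\Big(-\frac12\Big|\sum_j\lambda_j\sigma_j\Big|\Big)
\ge\rho\exp\Big(-\frac12\Big(\sum_j\lambda_j^2\Big)^{1/2}\Big)\ge\rho\,e^{-\Gamma\sqrt{N_i}/2}.
\]
Averaging over the types gives $\E\rho=\sum_t\mu(t)h(t)^{N_i}$. This is at most $e^{-\gamma_1N_i}$ and, by Jensen's inequality, at least $e^{-\gamma_2N_i}$. Finally, average over $i$, using for the lower bound the convexity of $x\mapsto\exp(-\gamma_2x-\Gamma\sqrt x/2)$. \hfill$\square$

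\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

Direct computation gives $g=d^{-7}$, $\Delta(t)=d^{-3}/2$ and $\theta(t)\sim1/(2d)$. So both assumptions hold, and $B\le B_2=O(d^2)$.

A run that stops in Step 4 guesses by fair coins. In any other run $n\ge d$, so $\mathcal S$ contains a fraction $r/m\le1/d$ of the tasks. It is therefore enough to consider a task outside $\mathcal S$, say with label $+1$. Condition on the types, the computed partition and the chosen workers. The $ld=O(d^2)$ answers are independent, with means within $d^{-3}$ of $1/d$. At a cost of $O(1/d)$ in total variation, we may assume that every mean equals $1/d$. Passing to subsequences, we may also assume that $l$ is bounded or tends to infinity.

If $l$ is bounded, the $\chi^2$-divergence of the answers from fair signs is $(1+d^{-2})^{ld}-1\to0$. On fair signs, Rule W errs with probability $1/2$ by symmetry. This settles the first case.

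Now let $l\to\infty$. Rule W outputs the sign of $c\sum_wX_w+(1-c)X_k$, where $k$ is the leading cluster. The first term has mean $cl=O(\sqrt l)$ and variance at most $2l$, so it is $O(\sqrt l)$ in probability. For each fixed $x$, the central limit theorem keeps $\Prob\{X_1>x\sqrt l\}$ bounded away from zero. Since the $d$ sums are independent, $|X_k|/\sqrt l\to\infty$ in probability. Hence Rule W outputs $\sign(X_k)$ with probability $1-o(1)$.

The values $|X_1|,\dots,|X_d|$ determine $k$. Given these values, with $X_k\ne0$, the odds that $X_k$ is positive are
\[
\Big(\frac{d+1}{d-1}\Big)^{|X_k|}.
\]
Since $l=O(d)$, inequality \eqref{eq:H} and a union bound give $|X_k|\le d^{2/3}$ with probability $1-o(1)$. On that event the odds are $1+o(1)$. Thus the error probability tends to $1/2$. \hfill$\square$

\end{document}
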